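# Membership in an Evolving Densest Subgraph: Bit-Probe Lower Bounds and Nearly Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto, Lattanzi and Sozio maintain an explicit $(2+\epsilon)$-approximate densest subgraph in polylogarithmic amortized time when edges are added adversarially and removed at random. Membership in their solution can be tested by reading one bit. We determine how much of this survives adversarial removals. Our lower bounds are unconditional. They allow any encoding of the solution, provided that queries are deterministic given a random string fixed in advance.

With polylogarithmic amortized update time and an oblivious adversary, we show the following.

- With a sufficiently large constant number of bit probes per query, the best approximation ratio is $\Theta(\sqrt{\log n})$.
- For any fixed ratio $\alpha>1$, $(\frac12+o(1))\log\log n$ probes are necessary and sufficient.
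- If an algorithm stores explicit sets, one of which must be an $\alpha$-approximation for a fixed $\alpha>1$, then $(1+o(1))\sqrt{2\log_\alpha n}$ sets are necessary and sufficient.

The lower bounds also hold without removals if the update cost is worst-case.

**Keywords:** Densest Subgraph; Dynamic Graph; Bit-Probe Complexity; Recourse

## 1. INTRODUCTION

Dense subgraphs are used to track communities and events in networks that change continually. Such applications need to know who belongs to the subgraph, in addition to how dense it is.

The algorithm of Epasto, Lattanzi and Sozio [8] provides this directly. It keeps a chain of about $\log_{1+\epsilon}n$ node sets, and its polylogarithmic update time includes writing out each new solution. That guarantee is amortized and assumes uniformly random removals. The authors ask for algorithms that tolerate adversarial removals.

Other algorithms do tolerate them, even with ratio $1+\epsilon$ [15, 5, 4, 6]. However, they maintain an estimate of the density and list a solution only on request. This leaves open how close to an explicit solution a fast algorithm can stay.

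A single stored set is easily seen to be too little. If a tiny clique keeps appearing and disappearing next to a large sparse expander, the set must be rewritten each time. But two sets and a pointer handle this example, and a more elaborate encoding might handle all examples.

We show that no encoding does. Suppose that a membership query reads $t$ bits adaptively and the ratio is $\alpha$. Then updates must change

$$n^{1/K}\big/\,O(2^{K}\log n)\ \text{ bits on average (rounded down), where } K=O(\alpha(t+1)2^t).$$

This is polynomial in $n$ for all constants $t$ and $\alpha$. It is polylogarithmic only if $\alpha(t+1)2^t=\Omega(\sqrt{\log n})$. The same bound holds for the most expensive update of an insertion-only sequence. So if either the random removals or the amortization of [8] is given up, constant ratio, constant-probe membership and fast updates cannot be had together.

We complement this with a randomized algorithm that has $\alpha2^t=O(\sqrt{\log n})$ and polylogarithmic amortized time against an oblivious adversary. It covers all ratios from any constant above 1 up to $\sqrt{\log n}$.

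For algorithms that keep $k$ explicit sets, such as a chain of levels, we obtain the whole trade-off. For fixed $\alpha>1$ and $k\le\log n$, the optimal amortized cost is $1+n^{1/k}\alpha^{-k/2}$ up to polylogarithmic factors.

Section 2 discusses earlier work and Section 3 defines the models. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 lists what remains open.

## 2. RELATED WORK

**Densest subgraph problem.** Greedy peeling gives a 2-approximation [3]. Its batched version [1] is the starting point of [8].

**Dynamic settings.** Bhattacharya et al. [2] obtained ratio $4+\epsilon$ under arbitrary updates. Sawlani and Wang [15] reached $1+\epsilon$ in polylogarithmic worst-case time. The time was improved in [5, 4], and De Man et al. [6] recently obtained $O(\log n)$ amortized time for fixed $\epsilon$.

Chekuri et al. [4] point out that [15] switches among several copies of an edge orientation, and they show how to maintain a single explicit orientation. Our results show that for the dense set itself, switching among many copies is unavoidable.

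**Lower bounds.** The conditional bound of Henzinger et al. [11] and the unconditional cell-probe bound of Ko [13] concern the exact density. For the dual problem of orienting edges, Dhulipala and Gowda [7] prove that constant outdegree on forests needs $\Omega(2^{\log^*n})$ amortized flips. We know of no published bit-probe lower bound for approximate densest subgraphs, nor of one on the number of sets or levels.

**Techniques.** Epochs of geometrically decreasing size come from the chronogram method of Fredman and Saks [9]; see [14] for its use with bit probes. Setting aside the cells that many queries read is also a familiar device (see, e.g., [16]). The difficulty here is that no query has a prescribed answer, since the algorithm chooses which approximate solution to represent. Our algorithms use [15] as a black box. They keep a solution until enough updates have paid for replacing it, as in [10, 8].

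## 3. PROBLEM DEFINITION

**Preliminaries.** Graphs are simple and undirected, on a fixed set $V$ of $n$ nodes. The density of $S\subseteq V$ is $\rho(S)=|E(S)|/|S|$, with $\rho(\emptyset)=0$. The maximum density is $\rho_O$, and $S$ is an *$\alpha$-approximation* if $\rho(S)\ge\rho_O/\alpha$. The graph starts with no edges, and each update adds or removes one edge. Logarithms are binary unless marked otherwise.

**Problem definition.** We consider two ways of storing a solution.

A *$k$-list algorithm* stores $k$ subsets of $V$, which we view as $kn$ one-bit cells. Its state is *valid* if at least one of the sets is an $\alpha$-approximation.

A *general algorithm* has any number of one-bit cells. A *term* is a set of conditions of the form "cell $c$ holds $b$". Each node $v$ has a family $\mathcal T_v$ of terms, fixed before the first update. A memory state $M$ represents the set

$$S(M)=\{v: M\text{ satisfies all conditions of some term in }\mathcal T_v\},$$

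and $M$ is *valid* if $S(M)$ is an $\alpha$-approximation. The algorithm has *query size* $\sigma\geq1$ if $\sum_{\tau\in\mathcal T_v}(|\tau|+1)\le\sigma$ for every $v$.

A query that adaptively reads $t$ bits is a decision tree whose accepting paths are terms. It therefore has query size $(t+1)2^t$.

The families $\mathcal T_v$ may depend on a random string drawn in advance, which queries consult for free. Updates may use further randomness. The update sequence is independent of all these coins.

In both models, a run is *correct* if the state is valid after every update. The *cost* of an update is the number of cells it changes. Reading, computation and private memory are free. On a RAM with $O(\log n)$-bit words, the time of an update is thus at least its cost divided by $O(\log n)$.

An algorithm that writes out each solution, as required in [8], yields a 1-list algorithm whose total cost is at most twice the length of its output.

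## 4. LOWER BOUNDS

We first build a graph and describe its approximate solutions. We then show that inserting it forces one expensive update. Finally, we use removals to make the average update expensive.

Throughout this section, $\alpha\ge1$ and $\delta=1/(50\alpha)$.

### 4.1 Warm-up: Static Case

Our building block is a graph whose dense subsets are all large.

**LEMMA 1.** *For integers $d\ge32\alpha^2$ and $s\ge4d$, there is a graph with $s$ nodes and $ds$ edges in which every node set $U$ satisfies the following:*

1. *$\rho(U)\le d$;*
2. *if $\rho(U)\ge xd$ for some $x\ge1/(2\alpha)$, then $|U|\ge xs/25$.*

PROOF. Split the nodes into three cyclically ordered parts, each of size at least $s/4$. Every node independently picks $d$ distinct neighbors uniformly from the next part. The resulting graph is simple and has $ds$ edges. Each edge inside $U$ was picked by a node of $U$, which proves (1).

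Let $\gamma=1/(2\alpha)$, so that $\gamma d\ge8/\gamma$. For $1\le u\le s$ put

$$x_u=\max\{\gamma,25u/s\},\qquad y=\frac{4eu}{x_us}<\frac12,\qquad r=\lceil x_udu\rceil .$$

A fixed set of $u$ nodes spans at least $r$ edges with probability at most

$$\binom{du}{r}(4u/s)^r\le y^r\le y^{\gamma du}.$$

There are at most $(es/u)^u\le(30/(\gamma y))^u$ such sets. So the probability that one of them has density at least $x_ud$ is at most

$$\left(30\,y^{\gamma d-1}/\gamma\right)^u\le\left(60\cdot2^{-8/\gamma}/\gamma\right)^u\le4^{-u}.$$

These bounds sum to less than 1. Hence for some outcome, every nonempty $U$ has $\rho(U)<x_{|U|}d$. If $\rho(U)\ge xd$ with $x\ge\gamma$, then $x<x_{|U|}$, which forces $x<25|U|/s$. □

We now combine blocks that become denser and much smaller. Given an integer $K\ge2$ and a real $g\ge1$, let

$$Q^*=\frac{n^{1/(K-1)}}{10^5\,\alpha^4K^2\,g^{K/2+1}},\qquad Q=\lfloor Q^*\rfloor .$$

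Assume for now that $Q\ge8/\delta$. Define

$$d_1=\lceil32\alpha^2\rceil K,\quad d_{j+1}=\lceil gd_j\rceil,\quad s_K=4d_K,\quad m_j=d_js_j,\quad s_j=Qm_{j+1}\ \ (j<K).$$

Let $H_j$ be the graph of Lemma 1 for $(d_j,s_j)$. It has $m_j$ edges. Both $s_j$ and $m_j$ at least halve at each step, so

$$\sum_{i\ge j}m_i\le2m_j,\qquad\sum_{i>j}m_i\le\frac{2s_j}{Q}\le\frac{\delta s_j}{4}.\tag{1}$$

The blocks fit in $V$. Indeed, $d_{j+1}\le(1+1/K)gd_j$ gives $d_j\le90\alpha^2Kg^{j-1}$, and therefore

$$\sum_js_j\le2s_1=8Q^{K-1}d_K\prod_{j=2}^Kd_j\le\left(8Q\,(90\alpha^2K)^2g^{K/2+1}\right)^{K-1}\le n.$$

A *placement* puts $H_1,\dots,H_K$ on disjoint sets $P_1,\dots,P_K\subseteq V$. Let $G_j$ be the graph on $V$ with the edges of $H_1,\dots,H_j$. Its maximum density is $d_j$.

**LEMMA 2.** *If $S$ is an $\alpha$-approximation in $G_j$, then some $p\le j$ satisfies*

$$d_p>(1-1/K)\,d_j/\alpha,\qquad|S\cap P_p|\ge\delta\,(d_j/d_p)\,s_p,\qquad|S|\le m_p .$$

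PROOF. Call $i\le j$ *rich* if $\rho(S\cap P_i)>(1-1/K)d_j/\alpha$. The set $S$ spans at least $|S|d_j/\alpha$ edges. The blocks that are not rich account for at most $(1-1/K)|S|d_j/\alpha$ of them. So the rich blocks account for at least $|S|d_j/(\alpha K)\ge2|S|>0$.

Let $p$ be the least rich index. The rich blocks have at most $2m_p$ edges by (1), so $|S|\le m_p$. The first inequality follows from Lemma 1(1). The second follows from Lemma 1(2) with $x=d_j/(2\alpha d_p)$. □

### 4.2 Dynamic Case: Edge Insertion Only

Both the worst-case and the amortized bounds follow from one property. Call a placement *$\lambda$-rigid* if the following holds:

> Whenever $M_1,\dots,M_K$ are states with $M_j$ valid for $G_j$, there is a $j<K$ such that at least $\lambda s_j$ cells take both values among $M_j,\dots,M_K$.

For lists, it suffices to compare the sizes of the stored sets.

**LEMMA 3.** *Let $K=k+1$ and $g=\alpha K/(K-1)$. For $k$-list algorithms, every placement is $(\delta/2)$-rigid.*

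PROOF. If $p<j$, then $d_p\le d_j/g=(1-1/K)d_j/\alpha$. So Lemma 2 must hold with $p=j$, and every $\alpha$-approximation in $G_j$ has size between $\delta s_j$ and $m_j$.

One of the $k$ positions in the list holds an $\alpha$-approximation in two states $M_j$ and $M_{j'}$ with $j<j'$. By (1), its sizes in these states differ by at least $\delta s_j-m_{j'}\ge\delta s_j/2$. □

For a general algorithm, flipping one cell may change the answers of all nodes, so sizes are not enough. We instead place the blocks at random. Cells that concern many nodes are then too few to describe a block. Each remaining cell concerns only a few nodes of the block.

Fix families $\mathcal T_v$ of query size $\sigma$, and set

$$g=2,\qquad K=\lceil8\sigma/\delta\rceil=\lceil400\alpha\sigma\rceil,\qquad\Lambda=2K^2+4\ln n .$$

Let $V_c$ be the set of nodes whose terms mention cell $c$. Then $\sum_c|V_c|\le\sigma n$. For $1\le p\le K$ define

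$$b_p=\frac{\delta s_p}{8K},\qquad C_p=\{c:|V_c|>\sigma n/b_p\}.$$

We have $|C_p|\le b_p$ and $C_1\supseteq\dots\supseteq C_K$. Write $\tau|_p$ for the conditions of a term $\tau$ that concern cells of $C_p$. Because the sets $C_p$ are nested, $\tau|_p$ takes at most $|\tau|+1$ values as $p$ varies.

For a nonempty sequence $L$ of at most $K$ states, let

$$F_p(L)=\{v:\text{for some }\tau\in\mathcal T_v,\text{ the first state of }L\text{ satisfies }\tau|_p\text{ and no later state does}\}.$$

None of these objects depends on the placement.

**LEMMA 4.** *With probability at least $0.99$, a uniformly random placement satisfies both of the following for every $p$:*

- *(P1) $|F_p(L)\cap P_p|\le2s_p|F_p(L)|/n+\delta s_p/4$ for every $L$;*
- *(P2) $|V_c\cap P_p|\le\Lambda$ for every cell $c\notin C_p$.*

PROOF. The set $P_p$ is a uniform $s_p$-subset of $V$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [12, Theorem 4]. So for any fixed $F\subseteq V$,

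$$\mathbb E\,e^{|F\cap P_p|}\le\left(1+(e-1)|F|/n\right)^{s_p}\le e^{2s_p|F|/n}.$$

Markov's inequality then gives

$$\Pr\big[\,|F\cap P_p|>2s_p|F|/n+z\,\big]\le e^{-z}.\tag{2}$$

The set $F_p(L)$ is determined by the length of $L$ and the contents of $C_p$ in its states. It therefore takes at most $K2^{Kb_p}\le Ke^{\delta s_p/8}$ values. Apply (2) to each value with $z=\delta s_p/4$. Since $s_p\ge4d_K\ge128\alpha^2K2^{K-1}$, we have $\delta s_p/8\ge K$. Thus (P1) fails with probability at most $K^2e^{-K}$.

For $c\notin C_p$ we have $2s_p|V_c|/n\le16K\sigma/\delta\le2K^2$. At most $\sigma n$ cells have $V_c\ne\emptyset$. By (2) with $z=4\ln n$, (P2) fails with probability at most $K\sigma n^{-3}\le1/n$.

As $n\ge K\ge400$, the two failure probabilities sum to less than $0.01$. □

The next lemma is the main step. For any one node, the widely read cells can cause its final exclusion from the solution at only $\sigma$ of the $K$ scales. At some scale, many nodes must therefore be excluded a few at a time.

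**LEMMA 5.** *A placement satisfying (P1) and (P2) is $\delta/(4\Lambda)$-rigid.*

PROOF. Let $M_j$ be valid for $G_j$, for each $j$. We first select some of these states. Start with $j=K$. Take the index $p$ that Lemma 2 gives for $S(M_j)$, set $j(p)=j$, and repeat with $j=p-1$ until $j=0$.

Let $I$ be the set of indices $p$ obtained. The intervals $[p,j(p)]$ for $p\in I$ partition $\{1,\dots,K\}$. Put

$$N_p=M_{j(p)},\qquad S_p=S(N_p),\qquad w_p=j(p)-p+1 .$$

Since $d_{j(p)}/d_p=2^{w_p-1}\ge w_p$, we have

$$|S_p\cap P_p|\ge\delta w_ps_p,\qquad|S_p|\le m_p,\qquad\sum_{p\in I}w_p=K.\tag{3}$$

For $p\in I$, let $F_p=F_p(L)$, where $L$ lists the states $N_q$ with $q\in I$ and $q\ge p$ in increasing order of $q$.

We claim that each node $v$ lies in at most $\sigma$ of the sets $F_p$. Suppose one term $\tau$ witnesses both $v\in F_p$ and $v\in F_q$, with $p<q$. Then $N_q$ satisfies $\tau|_q$ but not $\tau|_p$, so these restrictions differ. Each term thus serves at most $|\tau|+1$ indices, which proves the claim.

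It follows that

$$\sum_{p\in I}|F_p|\le\sigma n\le\frac{\delta Kn}{8}=\sum_{p\in I}\frac{\delta w_pn}{8}.$$

Fix $p\in I$ with $|F_p|\le\delta w_pn/8$. By (P1), $|F_p\cap P_p|\le\delta w_ps_p/2$. By (1) and (3), the sets $S_q$ with $q>p$ contain at most $\delta s_p/4$ nodes in total. Hence

$$X=(S_p\cap P_p)\setminus\Big(F_p\cup\bigcup_{q\in I,\ q>p}S_q\Big)$$

has at least $\delta s_p/4$ nodes.

Take $v\in X$ and a term $\tau\in\mathcal T_v$ satisfied by $N_p$. Since $v\notin F_p$, some $N_q$ with $q>p$ satisfies $\tau|_p$. Since $v\notin S_q$, that state does not satisfy $\tau$. So $N_p$ and $N_q$ differ on a cell $c\notin C_p$ with $v\in V_c$.

By (P2), one such cell accounts for at most $\Lambda$ nodes of $X$. Therefore at least $\delta s_p/(4\Lambda)$ cells take both values among $M_{j(p)},\dots,M_K$. Finally, $s_p\ge s_{j(p)}$, and $j(p)<K$ because a later index $q$ exists. □

We now collect the parameters. For a small absolute constant $c_0>0$, define

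$$B_{\rm list}=\left\lfloor\frac{c_0\,n^{1/k}}{\alpha^{k/2+7}k^4}\right\rfloor,\qquad B_{\rm gen}=\left\lfloor\frac{c_0\,n^{1/K}}{2^K\log n}\right\rfloor\ \text{ with }K=\lceil400\alpha\sigma\rceil .$$

In Lemma 3 we have $\lambda=\delta/2$ and $g^{K/2+1}\le e^2\alpha^{(k+3)/2}$, so

$$\lambda Q^*/K^2=\Omega\big(n^{1/k}\alpha^{-k/2-6.5}k^{-4}\big).$$

In Lemma 5 we have $\lambda=\delta/(4\Lambda)$ and $\alpha\le K$, so

$$\lambda Q^*/K^2=\Omega\big(n^{1/K}2^{-K/2}K^{-11}/\log n\big).$$

We can thus choose $c_0$ so that, in both cases, the corresponding bound $B$ is at most $\lambda Q^*/(8K^2)$.

If $B=0$, the theorems below are trivial. Otherwise $Q^*\ge32/\lambda\ge64/\delta$. This justifies the assumption $Q\ge8/\delta$ and gives

$$\frac{\lambda Q}{2K^2}\ge B.\tag{4}$$

**THEOREM 1.** *Let $\alpha,k,\sigma\ge1$.*

1. *There is an insertion-only sequence on which every correct run of a $k$-list algorithm has an update of cost at least $B_{\rm list}$.*
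2. *There is a distribution on insertion-only sequences such that, for every algorithm of query size $\sigma$, with probability at least $0.99$ the run is incorrect or has an update of cost at least $B_{\rm gen}$.*

PROOF. Take any placement in the first case, and a uniformly random one in the second. In the second case, condition on the algorithm's random string. By Lemmas 3–5, the placement is $\lambda$-rigid, always in the first case and with probability at least $0.99$ in the second.

Insert $H_1,\dots,H_K$ in order, and let $M_j$ be the state after $H_j$ is complete. In a correct run, there is a $j<K$ such that the updates after $M_j$ cost at least $\lambda s_j$. By (1) there are at most $2s_j/Q$ such updates. One of them costs at least $\lambda Q/2$, and (4) completes the proof. □

### 4.3 Fully Dynamic Case

With removals, the adversary can repeat each small block until it accounts for as many updates as the largest one.

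**Algorithm 1** *Run*$(j)$

```
Insert the edges of H_j.
if j < K then call Run(j+1) exactly m_j / m_{j+1} times.
Remove the edges of H_j in reverse order of insertion.
```

The ratio $m_j/m_{j+1}=Qd_j$ is an integer. Note that every removal deletes the most recently inserted edge still present.

**THEOREM 2.** *Let $\alpha,k,\sigma\ge1$.*

1. *There is a sequence of at most $n^3$ updates on which every correct run of a $k$-list algorithm has average cost at least $B_{\rm list}$.*
2. *There is a distribution on sequences of at most $n^3$ updates such that, for every algorithm of query size $\sigma$, with probability at least $0.99$ the run is incorrect or has average cost at least $B_{\rm gen}$.*

PROOF. Choose the placement as in Theorem 1 and execute *Run*$(1)$. There are $m_1/m_j$ calls of *Run*$(j)$, so the sequence has $T=2Km_1\le n^3$ updates. Suppose the placement is $\lambda$-rigid, and fix a correct run of total cost $W$.

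Pick a call $J_K$ of *Run*$(K)$ uniformly at random, and let $J_j$ be the call of *Run*$(j)$ that contains it. Each $J_j$ is uniform among the calls of *Run*$(j)$, and these calls are disjoint in time. Hence

$$\mathbb E[\mathrm{cost}(J_j)]\le Wm_j/m_1 .$$

For $j<K$, let $M_j$ be the state just before $J_{j+1}$ begins. Let $M_K$ be the state after the insertions of $J_K$. Each $M_j$ is valid for $G_j$, and all updates between $M_j$ and $M_K$ belong to $J_{j+1}$.

By rigidity, for every choice of $J_K$ there is a $j<K$ with $\mathrm{cost}(J_{j+1})\ge\lambda s_j$. Taking expectations,

$$1\le\sum_{j<K}\frac{\mathbb E[\mathrm{cost}(J_{j+1})]}{\lambda s_j}\le\frac{KW}{\lambda Qm_1}.$$

Thus $W/T\ge\lambda Q/(2K^2)$, and (4) completes the proof. □

For $k=1$ and constant $\alpha$, the bound is $\Omega(n)$. So under the output convention of [8], its guarantee cannot be extended to adversarial removals. More generally, we obtain the following.

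**COROLLARY 1.** *Consider an algorithm that, on every sequence of at most $n^3$ updates, with probability at least $1/2$ is correct and has polylogarithmic amortized cost. For large $n$:*

1. *If it has query size $\sigma$, then $\alpha\sigma>\sqrt{\log n}/1000$.*
2. *If its queries read $t$ bits and $\ell=\log(\sqrt{\log n}/\alpha)\ge0$, then $t\ge\ell-\log(\ell+1)-10$.*
3. *If it is a $k$-list algorithm and $\alpha>1$ is fixed, then $k\ge\sqrt{2\log_\alpha n}-O(\log\log n)$.*

*The same holds for insertion-only algorithms with polylogarithmic worst-case cost.*

PROOF. If (1) fails, then $K\le0.401\sqrt{\log n}$. This gives $n^{1/K}2^{-K}\ge2^{2\sqrt{\log n}}$, so $B_{\rm gen}$ is not polylogarithmic.

For (2), apply (1) with $\sigma=(t+1)2^t$ to get $t+\log(t+1)\ge\ell-10$. The claim follows if $t\le\ell$ and is trivial otherwise.

For (3), let $k_0=\sqrt{2\log_\alpha n}$ and suppose $k\le k_0$. Then

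$$n^{1/k}\alpha^{-k/2}=\alpha^{(k_0^2-k^2)/(2k)}\ge\alpha^{k_0-k}.$$

So $B_{\rm list}$ is polylogarithmic only if $k_0-k=O(\log\log n)$. □

## 5. ALGORITHMS

We now show that the amortized bounds are nearly attained. Running times exclude an $n\,\mathrm{polylog}(n)$ initialization. We use the following result.

**FACT 1** (Sawlani and Wang [15, Theorem 1.1]). *For $0<\eta<1$, a deterministic fully dynamic structure with update time $O(\eta^{-6}\log^4n)$ maintains a value $\tilde\rho$ with $(1-\eta)\rho_O\le\tilde\rho\le\rho_O$. On request, it lists a set $S$ with $\rho(S)\ge(1-\eta)\rho_O$ in time $O(|S|+\log n)$.*

### 5.1 A Stack of Dense Sets

We keep each solution for a number of updates proportional to its size. If a much denser set appears during that time, it must be small, because few edges have arrived. We store it on top of the old solution.

The parameters are $\alpha>1$, $0<\eta\le(1-1/\alpha)/6$ and $R\ge1$. In this section $g=(1-3\eta)\alpha$, which exceeds 1.

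A stack entry is a pair $(S,\beta)$. Its *age* is the number of updates since it was pushed. It has *expired* if its age exceeds $\eta|S|/(4R)$. Each stack position stores its set both as a bit vector and as a list.

**Algorithm 2** *Stack*$(\alpha,\eta,R)$, executed after each update

```
Pass the update to the structure of Fact 1.
while the stack is nonempty and its top has expired do pop.
if the graph has an edge, and the stack is empty or ρ̃ > g·β_top then
    obtain a set S from Fact 1 and push (S, ρ̃).
The solution is the top set (empty if the stack is empty).
```

**LEMMA 6.** *After every update, the solution is an $\alpha$-approximation. If the stack has height $h\ge1$, then its top set has density at least $g^{h-1}/6$, and*

$$R^{h-1}g^{h(h-1)/2}\le n .$$

PROOF. When $(S,\beta)$ is pushed, we have $\beta\ge(1-\eta)/2\ge1/4$ and $\rho(S)\ge(1-\eta)\beta$. Until the entry expires, the density of $S$ falls by at most $\eta/4\le\eta\beta$. It therefore stays at least $(1-2\eta)\beta$.

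If the graph has no edges, any set is an $\alpha$-approximation. Otherwise the top entry $(S,\beta)$ is unexpired and $\tilde\rho\le g\beta$. Hence

$$\rho_O\le\frac{g\beta}{1-\eta}\le\frac{g\,\rho(S)}{(1-\eta)(1-2\eta)}\le\alpha\rho(S).$$

The entry at position $i$ has $\beta\ge g^{i-1}/4$. Since $\eta\le1/6$, the density bound follows.

Now let $(S',\beta')$ lie directly above $(S,\beta)$. When $S$ was pushed, the set $S'$ had density at most

$$\frac{\beta}{1-\eta}\le\frac{\beta'}{g(1-\eta)}\le(1-2\eta)\beta',$$

because $g(1-\eta)(1-2\eta)\ge\alpha(1-6\eta)\ge1$. When $S'$ was pushed, its density was at least $(1-\eta)\beta'$. So at least $\eta\beta'|S'|$ updates occurred in between.

At that moment $S$ had not expired. Thus $\eta\beta'|S'|\le\eta|S|/(4R)$, that is, $|S|\ge4R\beta'|S'|$. Multiplying these inequalities over positions $2,\dots,h$ proves the last claim. □

**LEMMA 7.** *If the height never exceeds $k$, the amortized cost is $O(kR/\eta)$ and the amortized time is $O(kR/\eta+\eta^{-6}\log^4n)$.*

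PROOF. Consider $T$ updates. A popped set $S$ occupied its position for more than $\eta|S|/(4R)$ updates. The popped sets therefore have total size at most $4kRT/\eta$.

Each remaining set had density at least $1/4$ when it was pushed, so it has at most $4T$ nodes. Pushing or popping $S$ changes $|S|$ cells and takes $O(|S|+\log n)$ time. There is at most one push per update. □

**THEOREM 3.** *For fixed $\alpha>1$ and $1\le k\le\log n$, there is a deterministic fully dynamic $k$-list algorithm with amortized cost $O\big(k^2(1+n^{1/k}\alpha^{-k/2})\big)$. Its amortized time is larger by an additive $O(k^6\log^4n)$. In particular, $\lceil\sqrt{2\log_\alpha n}\,\rceil$ sets suffice for polylogarithmic time.*

PROOF. Take $\eta=(1-1/\alpha)/(6k)$ and $R=\max\{1,n^{1/k}g^{-k/2}\}$. Then $R^kg^{k(k+1)/2}>n$, so by Lemma 6 the height is at most $k$. Also $g^k\ge(1-3\eta k)\alpha^k\ge\alpha^k/2$, so $R=O(1+n^{1/k}\alpha^{-k/2})$. Now apply Lemma 7. □

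### 5.2 Trading Accuracy for Probes

For a larger ratio, each node needs to follow only some of the stack positions. The reason is that a random part of a dense set is still fairly dense.

**LEMMA 8.** *Let $a,q\ge1$ and $\rho(S)\ge D:=16(a+2)q\ln n$. Let $Z$ contain each node independently with probability $1/q$. Then $\rho(S\cap Z)\ge\rho(S)/(16q)$ with probability at least $1-n^{-a}$.*

PROOF. Write $\rho=\rho(S)$. Starting from $S$, repeatedly delete a node whose degree in the remaining set is below $\rho/2$. The final set $U$ has minimum degree at least $\rho/2$, and $|E(U)|\ge|E(S)|/2$.

Let $N(u)$ be the set of neighbors of $u$ in $U$. By Chernoff bounds, with probability at least $1-(n+1)e^{-\rho/(16q)}\ge1-n^{-a}$, we have $|S\cap Z|\le2|S|/q$ and $|N(u)\cap Z|\ge|N(u)|/(2q)$ for all $u\in U$. In that case,

$$2|E(U\cap Z)|\ge\frac1{2q}\sum_{u\in U\cap Z}|N(u)|=\frac1{2q}\sum_{w\in U}|N(w)\cap Z|\ge\frac{|E(U)|}{2q^2}.$$

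So $|E(S\cap Z)|\ge|E(S)|/(8q^2)$. Dividing by $|S\cap Z|$ proves the lemma. □

**THEOREM 4.** *Fix $\alpha_0>1$ and $a\ge1$, and let $\alpha_0\le\alpha\le\sqrt{\log n}$. There is a fully dynamic algorithm with polylogarithmic amortized time and query size $O(\sqrt{\log n}/\alpha)$. Its membership queries can also be answered with $\log(\sqrt{\log n}/\alpha)+O(1)$ bit probes. Against an oblivious adversary, the state after each update is valid with probability at least $1-n^{-a}$. For constant $\alpha$, the algorithm can be made deterministic.*

PROOF. Suppose each node $v$ has at most $r$ candidate stack positions, and a *selector* names the active one or says that none is active. A query reads the selector and then the bit of $v$ at that position.

With the selector written in binary, this takes $\lceil\log(r+1)\rceil+1$ probes. With one indicator bit per candidate, it gives $r$ terms of two conditions each, so the query size is $3r$. We store both forms. It remains to achieve $r=O(\sqrt{\log n}/\alpha)$.

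If $\alpha$ is bounded by a constant, and in particular if $\alpha<64$, run *Stack* with $R=1$ and $\eta=(1-1/\alpha_0)/6$. Then $g\ge(1+\alpha_0)/2$, so the height is $O(\sqrt{\log n})$. All nodes share one selector, which holds the height.

For $\alpha\ge64$, let $q=\lfloor\alpha/32\rfloor$. The random string assigns each node independently and uniformly to one of the classes $Z_0,\dots,Z_{q-1}$. We run two stacks:

$$\mathcal A=\textit{Stack}(\alpha,1/12,1),\qquad\mathcal B=\textit{Stack}(2,1/12,1).$$

By Lemmas 6 and 7, both have height at most $k=O(\sqrt{\log n})$ and polylogarithmic amortized time.

Let $h_0$ be the least integer with $(3\alpha/4)^{h_0}\ge12D$, where $D$ is as in Lemma 8. The solution is defined as follows.

- If $\mathcal A$ has height at most $h_0$, we use the solution of $\mathcal A$.
- Otherwise we use $S\cap Z_{h\bmod q}$, where $S$ is the top set of $\mathcal B$ and $h$ is its height.

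The first case is correct by Lemma 6. In the second case, Lemma 6 applied to $\mathcal A$ gives $\rho_O\ge2D$, so $\rho(S)\ge\rho_O/2\ge D$. The graph, $S$ and $h$ depend only on the update sequence. By Lemma 8, with probability at least $1-n^{-a}$ the solution has density at least $\rho_O/(32q)\ge\rho_O/\alpha$.

Each class has its own selector. Its candidates are the first $h_0$ positions of $\mathcal A$ and at most $\lceil k/q\rceil=O(\sqrt{\log n}/\alpha)$ positions of $\mathcal B$.

Finally, $h_0=O(1+\log\log n/\log\alpha)$. This is $O(1)$ if $\alpha\ge(\log n)^{1/4}$, and $O((\log n)^{1/4})$ otherwise. In both cases it is $O(\sqrt{\log n}/\alpha)$. Rewriting all selectors takes $O(qr)=O(\sqrt{\log n})$ time per update. □

By a union bound, the algorithm is correct with high probability on any sequence of polynomial length, for a suitable $a$.

Taking $\alpha=\sqrt{\log n}$ gives a constant number of probes, and by Corollary 1 this ratio is optimal up to a constant factor. Taking a fixed $\alpha>1$ gives $\frac12\log\log n+O(1)$ probes, against a lower bound of $\frac12\log\log n-\log\log\log n-O(1)$.

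## 6. CONCLUSIONS AND FUTURE WORK

Under random removals, a constant-factor densest subgraph can be maintained as a plain bit vector [8]. Under adversarial removals, polylogarithmic update time forces the product of ratio and query size to be $\Omega(\sqrt{\log n})$. This is attained for ratios from any constant above 1 up to $\sqrt{\log n}$.

Our bounds concern the bits read by membership queries. They do not limit algorithms that only report the density or list a solution on request. They also do not cover queries that toss fresh coins and may err.

Three questions remain. The first is to close the additive $O(\log\log\log n)$ gap in the number of probes. The second is whether Theorem 4 needs randomness when $\alpha$ grows. The third is whether Theorems 3 and 4 can be made worst-case, which would show that Theorem 1 is nearly tight as well.

## 7. REFERENCES

[1] B. Bahmani, R. Kumar, and S. Vassilvitskii. Densest subgraph in streaming and MapReduce. *PVLDB*, 2012.

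[2] S. Bhattacharya, M. Henzinger, D. Nanongkai, and C. E. Tsourakakis. Space- and time-efficient algorithm for maintaining dense subgraphs on one-pass dynamic streams. In *STOC*, 2015.

[3] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 2000.

[4] C. Chekuri, A. B. Christiansen, J. Holm, I. van der Hoog, K. Quanrud, E. Rotenberg, and C. Schwiegelshohn. Adaptive out-orientations with applications. In *SODA*, 2024.

[5] C. Chekuri and K. Quanrud. $(1-\epsilon)$-approximate fully dynamic densest subgraph: linear space and faster update time. arXiv:2210.02611, 2022.

[6] Q. De Man, L. Dhulipala, K. N. Gowda, and Z. Wang. Batch-dynamic coreness and applications with logarithmic work via balanced pressures. arXiv:2611.24905, 2026.

[7] L. Dhulipala and K. N. Gowda. Superconstant recourse lower bounds for dynamic edge orientation. arXiv:2612.27990, 2026.

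[8] A. Epasto, S. Lattanzi, and M. Sozio. Efficient densest subgraph computation in evolving graphs. In *WWW*, 2015.

[9] M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. In *STOC*, 1989.

[10] M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In *FOCS*, 2013.

[11] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[13] Y. K. Ko. Unconditional Boolean dynamic lower bounds from Disjointness. arXiv:2610.10904, 2026.

[14] M. Pătraşcu and C. E. Tarniţă. On dynamic bit-probe complexity. *Theoretical Computer Science*, 2007.

[15] S. Sawlani and J. Wang. Near-optimal fully dynamic densest subgraph. In *STOC*, 2020.

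[16] E. Viola. Bit-probe lower bounds for succinct data structures. *SIAM Journal on Computing*, 2012.
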